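# A Short Proof of Stationarity of Nature in Monotone Interval Models for Medical Treatment Decisions

Claude

*Autonomous unpublished manuscript*

Robust Markov decision processes protect treatment plans against errors in estimated transition probabilities. Zhang, Steimle, and Denton showed that, in a finite-horizon treatment model, the robust value is monotone in the health state and one transition matrix is a worst case at every epoch. Their result assumes time-independent interval uncertainty, monotone rewards and absorption probabilities, and an increasing failure rate condition on that matrix. It also implicitly assumes nonnegative values-to-go. In this article, we give a short, self-contained proof under the same assumptions. Minimizing each member of the interval constraints, written for cumulative probabilities, produces the matrix. A single summation by parts then shows both that it is a worst case and that it preserves monotonicity. No duality, greedy construction, or exchange argument is needed. A two-state example shows that the nonnegativity assumption cannot be deleted.

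*Key words:* robust Markov decision process; interval uncertainty; stochastic order; increasing failure rate; medical decision making

*Subject classifications:* Dynamic programming/optimal control: Markov, finite state. Probability: stochastic comparisons.

## 1. Introduction

A patient with a chronic disease is treated over many years, and the best time to start a medication depends on how quickly the disease will advance. Markov decision process (MDP) models describe this advance by a transition probability matrix (TPM), which has to be estimated from limited data.

Robust MDPs (RMDPs) account for estimation error by letting an adversary, called *nature*, choose the TPM from an uncertainty set. If nature chooses each row separately at each epoch, the problem can be solved by dynamic programming (Iyengar 2005, Nilim and El Ghaoui 2005). If nature must keep one model for the whole horizon, the usual recursion can fail; see Li and Zhou (2026) for a recent treatment. Zhang et al. (2017) introduced an RMDP treatment model (RMDP-TM), and their main structural result, Proposition 3, gives conditions under which the two problems agree. That result is the subject of this article.

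Their proof has three parts. First, linear programming duality yields an algorithm for nature's one-step problem, from which they argue that the worst-case row depends only on the order of the objective coefficients. Second, a stochastic dominance lemma compares different rows. Third, a backward induction propagates monotonicity. The last two parts follow the classical theory of monotone MDPs (Puterman 1994, Section 4.7).

The first part has other known treatments. Givan et al. (2000) construct an extremal row greedily, with lower bounds on one side of a threshold state and upper bounds on the other. De Campos et al. (1994) show that probability intervals induce 2-monotone lower probabilities (see also Destercke et al. 2008), so the worst-case expectation is a Choquet integral. Bäuerle and Glauner (2022, Section 6) study ambiguity sets that have an extremal element in a stochastic order. The shortest proof we know how to assemble from earlier work takes the greedy route. It locates the threshold, checks that the resulting row is feasible, proves that the row is optimal, and then continues with the dominance lemma and the induction.

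This article simplifies the argument in two ways: (1) the worst-case row and its feasibility come from taking a minimum in the constraints themselves, with no threshold and no case distinction; and (2) the summation by parts that is needed to compare rows also proves optimality, so the separate optimality argument disappears. The tools are classical. In particular, (1) is an instance of the fact that solutions of difference constraints are closed under pointwise minima, which belongs to the least-element theory of Cottle and Veinott (1972). The induction is the standard one. Our contribution is the shorter proof, which invokes none of the results cited above.

Section 2 sets out the model. Section 3 states the result and its consequence for the time-invariant problem. Section 4 examines the sign assumption in a small instance, and Section 5 concludes. The proofs are in Appendix A.

## 2. Model Formulation

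We use the model of Zhang et al. (2017) in lighter notation.

**Time horizon.** The epochs are $t=1,\dots,T$, with decisions at $t<T$. The discount factor is $\lambda\in[0,1]$.

**States.** A state is either a pair $(i,m)$ or an absorbing state $\mathcal D$. The *health state* $i$ lies in $\mathcal L=\{1,\dots,n\}$, with larger $i$ meaning worse health. The *treatment state* $m$ lies in a finite set $\mathcal M$.

**Actions.** An action $a$ is chosen from a finite nonempty set $\mathcal A_t$. It changes the treatment state to $m'=m'(m,a)$.

**Rewards.** The immediate reward is $r_t(i,m,a)$, and the terminal reward is $r_T(i,m)$. Nothing is earned in $\mathcal D$.

**Probabilities.** The patient enters $\mathcal D$ with probability $p_t(i,m,a)$. Otherwise, the next health state is drawn from row $i$ of a TPM $Q_t$.

### 2.1. RMDP-TM formulation

A *policy* $\pi$ assigns an action to each decision epoch and each pair $(i,m)$. A *policy of nature* is a sequence $\theta=(Q_1,\dots,Q_{T-1})$ with $Q_t\in\mathcal Q_t=\prod_i\mathcal Q_{t,i}$, where each $\mathcal Q_{t,i}$ is a nonempty compact set of probability vectors. It is *stationary* if its matrices are all equal. Let $J_t^{\pi,\theta}(i,m)$ be the expected total discounted reward from state $(i,m)$ at epoch $t$. The RMDP-TM is the problem

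$$\max_\pi\min_\theta J_t^{\pi,\theta}(i,m).\tag{1}$$

Its *time-invariant counterpart* restricts the minimum to stationary $\theta$. The optimal value function is given by $v_T=r_T$ and

$$v_t(i,m)=\max_{a\in\mathcal A_t}\Big\{r_t(i,m,a)+\lambda\big(1-p_t(i,m,a)\big)\min_{q\in\mathcal Q_{t,i}}q\cdot v_{t+1}(\cdot,m')\Big\}.\tag{2}$$

The minimization in (2) is the *inner problem*. We take (2) as the definition of $v_t$. Its agreement with (1) under our assumptions is part of Proposition 2.

Except in Section 4, we make the sign assumption

$$v_t(i,m)\ge0\qquad\text{for all } i,\ m,\text{ and } t\ge2.\tag{N}$$

It holds whenever rewards are nonnegative, as quality-adjusted life-years are in the application of Zhang et al. (2017). They do not list (N) in their Proposition 3. However, their proof relies on their Proposition 2, whose proof takes the coefficients $v_{t+1}(i,m')$ to be nonnegative. Section 4 shows that the statement is false if (N) is simply omitted.

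### 2.2. Uncertainty set formulation: interval model

The set $\mathcal Q_t$ is an *interval matrix (IM) model* if its rows range over nonempty sets of the form

$$\mathcal Q_{t,i}=\Big\{q\in\mathbb R^n:\ \sum_{k=1}^n q_k=1,\quad l_{ik}\le q_k\le u_{ik}\ \text{ for all }k\Big\},\tag{3}$$

where $0\le l_{ik}\le u_{ik}$. We omit $t$ from the bounds because they will not depend on it. Zhang et al. (2017) also study sets with an uncertainty budget $\Gamma$. Their stationarity result concerns the full budget $\Gamma=|\mathcal L|$, which gives (3).

## 3. Analysis of the RMDP-TM

In this section, we state the stationarity result and then its consequence for problem (1). We first name the matrix that nature will use.

**DEFINITION 1.** A TPM $W\in\mathcal Q_t$ with rows $w_1,\dots,w_n$ is a *nonincreasing worst-case (NIWC) TPM* if each $w_i$ minimizes $q\cdot c$ over $q\in\mathcal Q_{t,i}$ for every $c$ with $c_1\ge\dots\ge c_n$.

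*Remark 1:* The definition in Zhang et al. (2017) leaves the quantifier on $c$ implicit. For an IM model, our proof shows that the same matrix results if each row is only required to be optimal for one strictly decreasing $c$, or uniquely optimal for one nonincreasing $c$. It is their matrix $Q_{T-1}^{\mathrm{NIWC},|\mathcal L|}$.

**PROPOSITION 1** (Zhang et al. 2017, Proposition 3). *Every IM model contains exactly one NIWC TPM. Suppose that the RMDP-TM satisfies (N) and the following conditions:*

*(I) each $\mathcal Q_t$ is an IM model;*

*(II) $\mathcal Q_t$ does not depend on $t$;*

*(III) $r_t(i,m,a)$ and $r_T(i,m)$ are nonincreasing in $i$, for all $t<T$, $m$, and $a$;*

*(IV) $p_t(i,m,a)$ is nondecreasing in $i$, for all $t<T$, $m$, and $a$;*

*(V) the NIWC TPM $W$ has the increasing failure rate (IFR) property, that is, $\sum_{j\ge k}w_{ij}$ is nondecreasing in $i$ for every $k$.*

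*Then*

*(a) $v_t(i,m)$ is nonincreasing in $i$, for all $t$ and $m$; and*

*(b) the stationary policy $\theta^*=(W,\dots,W)$ is optimal for nature: $w_i$ solves the inner problem in (2) for all $t<T$, $i$, $m$, and $a$.*

The complete proof is in Appendix A. The idea is to let nature minimize, separately for each $k$, the probability of moving to one of the $k$ healthiest states. These minima inherit the interval constraints, so they are the cumulative probabilities of a single admissible row. The expectation of a nonincreasing function is a constant plus a nonnegative combination of cumulative probabilities. This one fact compares $w_i$ both with the other vectors available in state $i$ and with the next row $w_{i+1}$.

The next proposition records the consequence that motivates the result in Zhang et al. (2017).

**PROPOSITION 2.** *Assume (N) and Conditions (I)–(V), and let $\pi^*$ choose maximizing actions in (2). Then*

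$$J_t^{\pi,\theta^*}\le v_t\le J_t^{\pi^*,\theta}\qquad\text{for all } t,\ \pi,\ \theta.\tag{4}$$

*Hence the RMDP-TM, its time-invariant counterpart, and the ordinary MDP with TPM $W$ all have value $v_t$, and $\pi^*$ is optimal for each.*

## 4. Case Study: The Sign Assumption in a Two-State Model

In this section, we illustrate Proposition 1 and show why a sign assumption is needed. Let $n=2$, $T=3$, and $\lambda=1$. Treatment has no effect, so we drop $m$ and $a$. For $t=1,2$, set $r_t=0$, $p_t(1)=0$, and $p_t(2)=1$, and let all intervals be $[0,1]$. Both rows of $W$ equal $(0,1)$. Conditions (I)–(V) therefore hold for every nonincreasing terminal reward.

### 4.1. Nonnegative rewards

If $r_3=(2,1)$, then $v_2=(1,0)$ and $v_1=(0,0)$. The row $(0,1)$ solves the inner problem at both epochs, as Proposition 1 asserts.

### 4.2. Negative rewards

If $r_3=(-1,-2)$, then $v_2=(-2,0)$, so (a) fails. Starting from state 1, nature obtains $v_1(1)=-2$ by using the row $(1,0)$ and then the row $(0,1)$. A stationary policy with first row $(x,1-x)$ obtains only

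$$x\big(-x-2(1-x)\big)=(1-x)^2-1\ge-1.$$

Thus no stationary policy of nature is optimal, and (b) fails as well. The reason is that absorption benefits a patient whose value-to-go is negative.

## 5. Conclusions

We gave a direct proof of the stationarity result of Zhang et al. (2017) under their five conditions and their implicit sign assumption. In cumulative probabilities, each row set of an IM model has a least element. One summation by parts and the usual induction then complete the argument.

The form of the uncertainty set is used only in inequality (5) below. The same step works with $k-1$ replaced by any $j<k$. The proof therefore also covers nonempty row sets with additional time-independent bounds on sums $q_{j+1}+\dots+q_k$ over consecutive health states. A binding uncertainty budget is not in general a constraint of this form, and, like the original proposition, our result makes no claim about that case.

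## Appendix

### A. Proofs of Propositions

***Proof of Proposition 1.*** Write $\mathcal R_i$ for the row set (3). For $k=0,\dots,n$, put

$$S_k(q)=q_1+\dots+q_k,\qquad F_i(k)=\min_{q\in\mathcal R_i}S_k(q).$$

For $k\ge1$, every $q\in\mathcal R_i$ satisfies

$$S_{k-1}(q)+l_{ik}\ \le\ S_k(q)\ \le\ S_{k-1}(q)+u_{ik}.\tag{5}$$

Minimizing each of the three members over $q\in\mathcal R_i$ shows that $w_{ik}:=F_i(k)-F_i(k-1)$ lies in $[l_{ik},u_{ik}]$. Since $F_i(0)=0$ and $F_i(n)=1$, we have $w_i\in\mathcal R_i$ and $S_k(w_i)=F_i(k)$.

For nonincreasing $c$ and $q\in\mathcal R_i$, summation by parts gives

$$q\cdot c=c_n+\sum_{k=1}^{n-1}(c_k-c_{k+1})S_k(q)\ \ge\ c_n+\sum_{k=1}^{n-1}(c_k-c_{k+1})F_i(k)=w_i\cdot c.\tag{6}$$

If $c$ is strictly decreasing, equality forces $q=w_i$. Thus the $w_i$ are the rows of the unique NIWC TPM $W$, which by (I) and (II) is the same at every epoch. Condition (V) says that $F_i(k)=1-\sum_{j>k}w_{ij}$ is nonincreasing in $i$. By (6), so is $w_i\cdot c$.

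We now use backward induction. By (III), $v_T$ is nonincreasing in $i$. Suppose that $v_{t+1}$ is, fix $m$ and $a$, and take $c=v_{t+1}(\cdot,m')$. By (6), $w_i$ solves the inner problem, which is (b) at epoch $t$. The inner value $w_i\cdot c$ is nonincreasing in $i$, and it is nonnegative by (N). The factor $\lambda(1-p_t(i,m,a))$ is nonnegative, and it is nonincreasing by (IV). Their product is therefore nonincreasing in $i$. By (III), so is each expression in braces in (2), and hence so is their maximum $v_t(i,m)$. This is (a) at epoch $t$. $\square$

***Proof of Proposition 2.*** Both inequalities in (4) are equalities at $t=T$. Suppose that they hold at $t+1$. Against $\theta^*$, a policy that takes action $a$ in state $(i,m)$ earns at most

$$r_t(i,m,a)+\lambda\big(1-p_t(i,m,a)\big)\,w_i\cdot v_{t+1}(\cdot,m').$$

By Proposition 1(b) and (2), this is at most $v_t(i,m)$. Against any $\theta$, the policy $\pi^*$ earns at least the same expression, with $a$ its maximizing action and with $w_i$ replaced by row $i$ of $Q_t$. By (2), this is at least $v_t(i,m)$. This proves (4).

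In each of the three problems, $\theta^*$ is available to nature and $\pi^*$ is available to the decision maker. By (4), no policy guarantees more than $v_t$, and $\pi^*$ guarantees $v_t$. $\square$
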